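\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\lo}{\underline{v}}
\newcommand{\up}{\overline{v}}
\newcommand{\cl}{\overline{\Theta}}
\newcommand{\ap}{\mathsf{a}}
\newcommand{\lp}{\mathbf{P}}
\newcommand{\luntil}{\mathbf{U}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\fail}{\mathsf{fail}}

\title{\LARGE \bf A Sharp Threshold for Statistically Model Checking Unbounded-Time PCTL on Markov Decision Processes with Known Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical model checkers that know only the topology of a Markov Decision Process (MDP) promise, for unbounded-time specifications, to terminate with probability $1$. In this work, we determine exactly when this promise can be improved to a sample bound fixed in advance. For an until formula, every topology has a frontier function $\Phi$. Separating satisfaction probability at most $\alpha$ from at least $\beta$, with error $\delta$, admits no finite sample bound if $\beta\le\Phi(\alpha)$. Otherwise it takes $\Theta(\ln(1/\delta)/(\beta-\Phi(\alpha))^2)$ samples, however small the transition probabilities are. Specifically, the frontier of a Markov chain is either the identity or the constant $1$, whereas MDPs have intermediate frontiers, and telling the two extremes apart is NP-hard. If the bound is finite at every margin, then it is polynomial in the size of the MDP. Finally, we show that this fails for a conjunction of two until formulas, where the optimal bound can be finite at every margin and yet doubly exponential in the number of states.
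\end{abstract}

\section{Introduction}

Probabilistic Computation Tree Logic (PCTL) expresses reachability and safety requirements on Markov Decision Processes (MDPs)~\cite{bk}. When the transition probabilities are unknown, these requirements must be checked from samples, by statistical model checking (SMC). Unbounded-time requirements are the difficult ones, since a transition that is too rare to observe may still decide the outcome.

Wang, Roohi, West, Viswanathan and Dullerud~\cite{wang} study this problem under weak assumptions. Their checker knows the topology of the MDP and may sample any state-action pair. It has no indifference region and no lower bound on the transition probabilities. For unbounded time, it checks a formula and its negation over growing horizons, and the stated guarantee on its cost is termination with probability $1$. We ask how far any algorithm can improve this guarantee under the same assumptions.

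One line of work obtains sample bounds from quantitative knowledge, such as the minimum transition probability~\cite{brazdil,ashok}, a mixing time~\cite{fu}, or an expected distance to the goal~\cite{svoboda}. Another uses the topology to save samples~\cite{odds} and to build anytime-valid checkers~\cite{kueffner}, which again terminate with probability $1$. Examples with rare transitions show that the size of the MDP alone cannot give a bound~\cite{yang,alur,akshay}. To our knowledge, no earlier result says which topologies and margins do admit a bound, or what the best bound is.

The family of all MDPs with a given topology has also been studied without sampling. The satisfaction probability is stable under small \emph{relative} changes of the transition probabilities~\cite{solan,chatterjee}, but a fixed number of samples controls only \emph{absolute} changes. It is merely lower semicontinuous where transitions vanish~\cite{winkler}. The work closest to our complexity result is that of Le Roux and P\'erez~\cite{leroux}, who show that comparing two states over the whole family is coNP-complete.

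In this work, we answer the question for every topology. The jumps of the satisfaction probability define a frontier $\Phi$. Up to the frontier, no finite sample bound exists. At distance $\Delta$ beyond it, the optimal bound is $\Theta(\Delta^{-2}\ln(1/\delta))$, with constants that do not depend on the transition probabilities. Compactness alone would give finiteness, but no rate. The main step is to show that the exponent is $2$ for \emph{every} topology, although cycles may be nested on many time scales. An online checker that does not know $\Phi$ attains this rate up to an iterated logarithm.

We then describe the frontiers. If $\Phi$ touches the diagonal once, it is the identity, and polynomially many samples suffice. Recognizing this case is coNP-complete. For Markov chains the only other case is $\Phi\equiv1$, but for MDPs it is not. For example, one six-state MDP allows probability $\le0.5$ to be separated from $\ge0.76$ with a fixed number of samples, but not from $\ge0.75$. For a conjunction of two until formulas, we give an MDP with $7k+2$ states whose optimal bound is finite at every margin, but is at least $2^{2^{k-1}-1}$ at a constant margin.

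Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:main} proves the threshold and characterizes the polynomial case. Section~\ref{sec:cases} gives the constructions, and Section~\ref{sec:conc} concludes. None of the proofs relies on the theorems of~\cite{wang}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

For a distribution $x$ and a function $W$ on a finite set, we write $xW=\sum_t x(t)W(t)$. For $w\in(0,1)$, let $\odds(w)=w/(1-w)$.

\subsection{Markov Decision Process with Known Topology}

\begin{definition}[Topology]
A topology has a set $S$ of $n$ states, an initial state $s_0$, and disjoint sets $S_0,S_1\subseteq S$ of absorbing states. Every other state has a finite nonempty set of actions. A state-action pair $r$ is called a \emph{row}. It has a state $s_r$ and a nonempty set of successors $\Succ(r)\subseteq S$. The number of rows is $m$.
\end{definition}

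\begin{definition}[Models]
Let $\cl$ be the set of families $\theta=(\theta_r)$, where $\theta_r$ is a distribution on $\Succ(r)$. The \emph{models} of the topology form the subset $\Theta$ on which $\theta_r(t)>0$ for all $t\in\Succ(r)$. The distance $d(\theta,\theta')$ is the maximum over $r$ of the total variation distance between $\theta_r$ and $\theta'_r$.
\end{definition}

For $\theta\in\cl$, let $V_\theta(s)$ be the maximal probability of reaching $S_1$ from $s$, and let $v(\theta)=V_\theta(s_0)$. We use the following standard facts~\cite[Ch.~10]{bk}.
\begin{itemize}
\item[(F1)] Some memoryless deterministic policy attains $V_\theta$ from all states. By \emph{optimal} we always mean such a policy.
\item[(F2)] $V_\theta$ is the least function $W\ge0$ with $W\ge1$ on $S_1$ and $\theta_rW\le W(s_r)$ for all rows $r$.
\item[(F3)] The reachability probabilities of a Markov chain are the unique harmonic function that is $1$ on $S_1$ and $0$ on the states that cannot reach $S_1$.
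\end{itemize}
Two simple consequences of the definitions will also be needed.
\begin{itemize}
\item[(F4)] $v$ is lower semicontinuous on $\cl$, as it is the supremum of the continuous finite-horizon values.
\item[(F5)] If $\theta\in\Theta$ and no successor of $r$ has a smaller value $V_\theta$ than $s_r$, then all have the same value as $s_r$. This follows from (F2) and full support.
\end{itemize}

\subsection{Unbounded-Time PCTL and Sample Budgets}

The formula $\lp^{\max}_{>p}(\ap_1\luntil\ap_2)$ holds at $s_0$ if and only if $v(\theta)>p$. Here $S_1$ consists of the states labeled $\ap_2$, and $S_0$ of those labeled by neither proposition. The other non-nested until and release formulas with unbounded time compare $v$ or $1-v$ with $p$, for sets $S_0,S_1$ computed from the graph~\cite{bk}. Thus, it suffices to study $v$.

A checker knows the topology but not $\theta\in\Theta$. It may be randomized. At each step it chooses a row $r$, based on what it has seen, and receives an independent sample from $\theta_r$.

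\begin{definition}[Budget]\label{def:budget}
For $0<\alpha<\beta<1$, the budget $N(\alpha,\beta,\delta)$ is the least $N$ for which some checker draws at most $N$ samples and, with probability at least $1-\delta$, returns true on each model with $v\ge\beta$ and false on each model with $v\le\alpha$. If there is no such $N$, the budget is $\infty$.
\end{definition}

Throughout, $0<\delta\le1/8$. Suppose that each row is sampled
\begin{equation}\label{eq:nu}
\nu(h,\delta)=\Big\lceil\frac{n+\ln(m/\delta)}{2h^2}\Big\rceil
\end{equation}
times. By Hoeffding's inequality and a union bound over rows and subsets of $S$, the empirical distributions $\hat\theta$ satisfy $d(\hat\theta,\theta)\le h$ with probability at least $1-\delta$. Consequently,
\begin{equation}\label{eq:sep}
N(\alpha,\beta,\delta)\le m\,\nu(h/3,\delta)
\end{equation}
whenever the two sets of models in Definition~\ref{def:budget} are at distance at least $h$.

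\section{Non-Nested PCTL Specifications}\label{sec:main}

Whether $v(\theta)$ is $0$, is $1$, or lies strictly between does not depend on $\theta\in\Theta$~\cite{bk}. The first two cases need no samples, so we exclude them.

\begin{assumption}\label{ass}
$0<v(\theta)<1$ for all $\theta\in\Theta$.
\end{assumption}

Consider a state with a self-loop, an exit to $S_1$ and an exit to $S_0$. As both exits become rare, the models become indistinguishable, while their values may approach any point of $[0,1]$. The following definition measures this effect in general.

\begin{definition}[Frontier]
For $\theta^*\in\cl$, let $\lo(\theta^*)$ and $\up(\theta^*)$ be the smallest and largest limits of $v(\theta^k)$ over sequences of models $\theta^k\to\theta^*$. The \emph{frontier} is
\[
\Phi(\alpha)=\max\{\up(\theta^*)\mid\theta^*\in\cl,\ \lo(\theta^*)\le\alpha\},\quad\alpha>0.
\]
\end{definition}

The constraint set is nonempty by Lemma~\ref{lem:tilt} below. The maximum is attained because $\cl$ is compact, $\lo$ is lower semicontinuous, and $\up$ is upper semicontinuous.

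We treat small relative changes of a model in Section~\ref{sub:rel} and vanishing transitions in Section~\ref{sub:trap}. We combine them in Section~\ref{sub:gen}, and identify the polynomial case in Section~\ref{sub:tame}.

\subsection{Reweighted Transitions}\label{sub:rel}

To \emph{reweight} a row is to multiply its entries by positive factors and normalize. The \emph{ratio} of the reweighting is the largest factor divided by the smallest. The next lemma is a variant of the relative perturbation bounds of~\cite{solan,chatterjee}. It bounds the loss from changing a row by the gain that is available at that row.

\begin{lemma}\label{lem:row}
Let $\theta'$ arise from $\theta\in\Theta$ by reweighting one row $r$ with ratio at most $\rho$. Suppose $v\le M$ on all models that agree with $\theta$ outside $r$. Then
\[
v(\theta')\ge v(\theta)-(\rho-1)\big(M-v(\theta)\big).
\]
In particular, $v(\theta')\ge v(\theta)-(\rho-1)$, and $v$ is continuous on $\Theta$.
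\end{lemma}

\begin{proof}
Let $\pi$ be optimal for $\theta$. Let $f(x)$ be its value at $s_0$ when row $r$ is proportional to the positive vector $x$. If $f$ is constant, we are done, so assume it is not. Then $\pi$ uses $r$.

Under $\pi$ from $t$, let $b(t)$ be the probability of never visiting $s_r$, and $g(t)$ that of reaching $S_1$ without visiting $s_r$. Neither depends on $x$. As $f$ is not constant, $xb>0$, and
\[
f(x)=g(s_0)+(1-b(s_0))\,\frac{xg}{xb}.
\]
Hence $M-f(x)=xc/xb$ for a fixed vector $c$ on $\Succ(r)$. This is nonnegative for all positive $x$, so $c\ge0$. Therefore $M-f(\theta'_r)\le\rho\,(M-f(\theta_r))$, which gives the claim. The last statements follow by taking $M=1$.
\end{proof}

A Doob transform moves the value in a prescribed way.

\begin{lemma}\label{lem:tilt}
Let $\theta\in\Theta$ and $\lambda>0$. The \emph{$\lambda$-tilt} of $\theta$ reweights every row by the factors $1+(\lambda-1)V_\theta(t)$. Its value function is $\psi\circ V_\theta$, where
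\[
\psi(w)=\frac{\lambda w}{1+(\lambda-1)w},
\]
and optimal policies remain optimal. Thus, the tilt multiplies $\odds(v)$ by $\lambda$.
\end{lemma}

\begin{proof}
The tilted rows satisfy $\tilde\theta_r(\psi\circ V_\theta)=\psi(\theta_rV_\theta)$, and $\psi$ is increasing and fixes $0$ and $1$. So $V_{\tilde\theta}\le\psi\circ V_\theta$ by (F2). By (F3), a policy optimal for $\theta$ has value $\psi\circ V_\theta$ under $\tilde\theta$.
\end{proof}

By Assumption~\ref{ass}, $v$ therefore takes every value in $(0,1)$, and $\Phi(\alpha)\ge\alpha$ there.

\begin{lemma}\label{lem:lip}
If $0<\eta\le\alpha\le1-\eta$ and $\alpha'\ge\alpha$, then
\[
\Phi(\alpha)\le\Phi(\alpha')\le\Phi(\alpha)+2m\eta^{-2}(\alpha'-\alpha).
\]
\end{lemma}

\begin{proof}
The first inequality is immediate, and so is the second unless $\alpha'-\alpha\le\eta/2$. In that case let $\lambda=\odds(\alpha')/\odds(\alpha)$, so that $\lambda-1\le2(\alpha'-\alpha)/\eta^2$.

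Take two sequences of models with a common limit, the first with values tending to $\Phi(\alpha')$ and the second to at most $\alpha'$. Apply the $(1/\lambda)$-tilt to the second, and reweight the first by the same factors. The factors lie in $[1/\lambda,1]$, so along a subsequence the new sequences again have a common limit. The second now has limiting value at most $\alpha$. By Lemma~\ref{lem:row}, the first has lost at most $m(\lambda-1)$.
\end{proof}

\subsection{Vanishing Transitions}\label{sub:trap}

We next bound $\lo$ from above and $\up$ from below at points where transitions vanish.

\begin{lemma}\label{lem:low}
Let $\theta^*\in\cl$, and let $Z,W\ge0$ be functions on $S$ with $Z\ge1$ on $S_1$. Suppose that each row $r$ satisfies $\theta^*_rZ\le Z(s_r)$ and one of the following:
\begin{itemize}
\item[(i)] $Z(t)<Z(s_r)$ for some $t\in\Succ(r)$;
\item[(ii)] $\theta^*_rW<W(s_r)$;
\item[(iii)] $Z(t)=Z(s_r)$ and $W(t)=W(s_r)$ for all $t\in\Succ(r)$.
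\end{itemize}
Then $\lo(\theta^*)\le Z(s_0)$.
\end{lemma}

\begin{proof}
For small $\kappa>0$, mix each $\theta^*_r$ with weight $\kappa^2$ of the uniform distribution on $\Succ(r)$. In case (i), also mix in weight $\sqrt\kappa$ of the point mass at $t$. This gives models $\theta^\kappa\to\theta^*$.

The expected change of $Z+\kappa W$ along $r$ is at most $-c\sqrt\kappa+O(\kappa)$ in case (i), at most $-c\kappa+O(\kappa^2)$ in case (ii), and $0$ in case (iii), for some $c>0$. By (F2), $v(\theta^\kappa)\le Z(s_0)+\kappa W(s_0)$ for all small $\kappa$.
\end{proof}

\begin{definition}[Traps]
A \emph{trap system} is a set $R$ of rows together with disjoint sets of non-absorbing states, called traps. For each $r\in R$, the state $s_r$ and at least one successor of $r$ lie in a common trap $K(r)$. Each trap $K$ is strongly connected by the edges $s_r\to t$ with $r\in R$, $K(r)=K$ and $t\in\Succ(r)\cap K$.
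\end{definition}

A trap becomes an end component once its exits vanish. As with an end component, its best exit can then be used from all of its states.

\begin{lemma}\label{lem:up}
Given a trap system, let $\theta^*\in\cl$ have $\theta^*_r$ supported in $K(r)$ for every $r\in R$. Then $\up(\theta^*)\ge v(\theta)$ for every $\theta\in\cl$ that agrees with $\theta^*$ outside $R$.
\end{lemma}

\begin{proof}
Fix $\xi\in(0,1)$, a trap $K$, and any $\theta\in\cl$. We move the rows of $R$ at $K$ to within $\xi$ of $\theta^*$ without lowering $v$. Doing this for each trap in turn, applying (F4), and letting $\xi\to0$ proves the lemma.

Let $\pi$ be optimal for $\theta$. Under $\pi$ from $t$, let $b(t)$ be the probability of never visiting $K$, and $g(t)\le b(t)$ that of reaching $S_1$ without visiting $K$. Consider two kinds of \emph{moves} at states of $K$:
\begin{itemize}
\item a row $r\in R$ with a successor $t$, having the pair $(g(t),b(t))$;
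\item a row $r\notin R$, having the pair $(\theta_rg,\theta_rb)$.
\end{itemize}
Let $\mu$ be the largest quotient of the first entry by the second, over the moves whose second entry is positive, and let $\mu=0$ if there are none. The function $g+\mu(1-b)$ is harmonic for $\pi$ outside $K$. It equals $\mu$ on $K$, and its mean after any move is at most $\mu$. By (F2) applied to the chain of $\pi$,
\begin{equation}\label{eq:mu}
v(\theta)\le g(s_0)+\mu(1-b(s_0)).
\end{equation}

Now replace each row $r\in R$ at $K$ by $(1-\xi)\theta^*_r$ plus $\xi$ times the uniform distribution on $\Succ(r)\cap K$. If the best move is of the first kind, include its $t$ in the uniform distribution for its row. Follow $\pi$ outside $K$. Inside $K$, use rows of $R$ to walk to the state of the best move, which succeeds almost surely, and play its row. Then $K$ is left only by the best move, so $S_1$ is reached from $K$ with probability $\mu$. The new value is thus at least the right side of~\eqref{eq:mu}. If $\mu=0$, this holds whatever is played in $K$.
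\end{proof}

\subsection{General Topologies}\label{sub:gen}

We now show that, beyond the jumps recorded by $\Phi$, the value changes at most linearly with the distance. The idea is to turn slow cycles into traps. This forces small corrections in other rows. By Lemma~\ref{lem:row}, a correction is expensive only if much could be gained at that row, and the same argument on a coarser scale excludes such a gain. The nested cycles are reminiscent of the hierarchy of Freidlin and Wentzell~\cite{fw}, but here they are ordered by how much the value moves along them.

\begin{theorem}\label{thm:key}
Let $0<\eta\le\alpha\le1-\eta$, and set
\[
E=(2n)^{n+2},\quad B=4mE/\eta^2,\quad C=B^{mn+1}.
\]
For all models $\theta,\theta'$ with $v(\theta')\le\alpha$,
\begin{equation}\label{eq:key}
v(\theta)\le\Phi(\alpha)+C\,d(\theta,\theta').
\end{equation}
\end{theorem}

\begin{proof}
Let $h=d(\theta,\theta')$. As $\Phi(\alpha)\ge\alpha$, we may assume $0<h<1$. Put $W=V_{\theta'}$, so that
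\begin{equation}\label{eq:drift}
\theta_rW\le W(s_r)+h\quad\text{for all rows }r.
\end{equation}

\emph{Step 1: Scales.} For a row $r$ and an edge $(r,t)$ from $s_r$ to $t\in\Succ(r)$, define
\begin{align*}
a_r&=\textstyle\sum_t\theta_r(t)\,|W(t)-W(s_r)|,\\
\omega(r,t)&=\max\{h,\ a_r,\ |W(t)-W(s_r)|/n\}.
\end{align*}
Give each row a \emph{principal} edge with $\theta_r(t)\ge1/n$. Its weight $\omega$ is $\max\{h,a_r\}$.

Let $H_\gamma$ be the multigraph on $S$ formed by the edges of weight at most $\gamma$. Let $R_\gamma$ be the set of rows with an edge on a cycle of $H_\gamma$, where self-loops count as cycles. Together with the strongly connected components of $H_\gamma$ that contain a cycle, $R_\gamma$ is a trap system. Let $M_\gamma$ be the supremum of $v$ over the models that agree with $\theta$ outside $R_\gamma$. Both $R_\gamma$ and $M_\gamma$ grow with $\gamma$, and $v(\theta)\le M_h$.

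List $h$, $1$ and the distinct edge weights as $h=\gamma_0<\dots<\gamma_J=1$, where $J\le mn+1$. It suffices to prove
\begin{equation}\label{eq:ind}
M_{\gamma_j}\le\Phi(\alpha)+B^{J-j}\gamma_j
\end{equation}
by downward induction on $j$. The case $j=J$ is trivial. For $j<J$, write $\gamma=\gamma_j$, $\Gamma=\gamma_{j+1}$ and $C'=B^{J-j-1}$. The induction hypothesis gives
\begin{equation}\label{eq:ih}
M_{\gamma_i}\le\Phi(\alpha)+C'\gamma_i\quad\text{for all }i>j.
\end{equation}
If $\Gamma\le8E\gamma$, then~\eqref{eq:ind} follows from $M_\gamma\le M_\Gamma$ and $8E\le B$. So assume $\Gamma>8E\gamma$.

\emph{Step 2: Three kinds of rows.} The rows in $R_\gamma$ are the \emph{trap} rows. They have $a_r\le\gamma$. A row is \emph{closing} if $a_r>\gamma$ and $r\in R_{a_r}$. In that case $a_r$ is one of the $\gamma_i$ with $i>j$. All other rows are \emph{passing}.

Let $H^+$ be $H_\gamma$ together with the principal edges of the passing rows. Every cycle of $H^+$ lies in $H_\gamma$. Otherwise, its heaviest edge would be the principal edge of a passing row $r$ with $a_r>\gamma$. The cycle would then lie in $H_{a_r}$, making $r$ closing.

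Hence $H^+$ and $H_\gamma$ have the same strongly connected components, and the principal edge of each passing row leaves its component. Choose $\ell:S\to\{1,\dots,n\}$ that is constant on components and strictly increasing along the edges of $H^+$ between components.

\emph{Step 3: A potential.} Let $\overline W(s)$ be the maximum of $W$ on the component of $s$. An edge of $H_\gamma$ changes $W$ by at most $n\gamma$, so $0\le\overline W-W\le n^2\gamma$. Define
\[
Y(s)=(2n)^n-(2n)^{\ell(s)},\qquad Z=\overline W+2n\gamma\,Y.
\]
Then $Z$ is constant on components, and
\begin{equation}\label{eq:ZW}
0\le Z-W\le E\gamma.
\end{equation}
Along an edge of $H_\gamma$ between components, $\overline W$ rises by at most $2n^2\gamma$ and $Y$ falls by at least $2n$. Thus, $Z$ strictly decreases along such edges.

\emph{Step 4: A limit point.} We define $\theta^*\in\cl$ so that Lemma~\ref{lem:low} applies to $Z$ and $W$. Write $s=s_r$.

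For a passing row, let $\theta^*_r=\theta_r$. Its principal edge gives
\[
\theta_rY\le(2n)^n-\tfrac1n(2n)^{\ell(s)+1}\le Y(s)-2n,
\]
while $\theta_r\overline W\le\overline W(s)+2n^2\gamma$ by~\eqref{eq:drift}. So $\theta^*_rZ<Z(s)$, which also gives (i).

For a closing row, obtain $\theta^*_r$ from $\theta_r$ by reweighting the successors with $W(t)<W(s)$ by the factor
\[
\rho_r=1+8E\gamma/a_r.
\]
By~\eqref{eq:drift}, these successors contribute at least $(a_r-\gamma)/2$ to $a_r$. By~\eqref{eq:ZW}, the expected change of $Z$ before normalization is at most
\[
\gamma+E\gamma-(\rho_r-1)\Big(\frac{a_r-\gamma}{2}-E\gamma\Big).
\]
Since $a_r>8E\gamma$, the last bracket exceeds $a_r/4$, and the whole expression is negative. Again $\theta^*_rZ<Z(s)$, and (i) holds.

For a trap row, let $\theta^*_r$ be the point mass at a successor in $K(r)$ with the least $W$. Then $\theta^*_rZ=Z(s)$. There are three cases.
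\begin{itemize}
\item That successor has $W<W(s)$. Then (ii) holds.
\item Some successor $t\notin K(r)$ has $W(t)\le W(s)$. If $(r,t)$ is in $H_\gamma$, then $Z(t)<Z(s)$ by Step~3. If not, then $W(s)-W(t)\ge n\Gamma>E\gamma$, because $h,a_r\le\gamma$, and $Z(t)<Z(s)$ by~\eqref{eq:ZW}. So (i) holds.
\item Otherwise, no successor has $W<W(s)$. By (F5), all have $W=W(s)$, so all lie in $K(r)$, and (iii) holds.
\end{itemize}
Lemma~\ref{lem:low} gives $\lo(\theta^*)\le\alpha+E\gamma$. By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:upstar}
\up(\theta^*)\le\Phi(\alpha)+2m\eta^{-2}E\gamma.
\end{equation}

\emph{Step 5: The cost of the corrections.} Let $\theta^0$ be any model that agrees with $\theta$ outside $R_\gamma$. Replace its closing rows by those of $\theta^*$ one at a time, in nondecreasing order of $a_r$. This gives models $\theta^1,\dots,\theta^q$ with $q\le m$. By Lemma~\ref{lem:up}, $v(\theta^q)\le\up(\theta^*)$.

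Suppose that the $i$th replacement changes row $r$. The set $R_{a_r}$ contains $r$, the rows replaced earlier, and $R_\gamma$. By~\eqref{eq:ih}, Lemma~\ref{lem:row} therefore applies with $M=\Phi(\alpha)+C'a_r$. If $v(\theta^{i-1})\ge\Phi(\alpha)$, the loss is at most
\[
(\rho_r-1)\,C'a_r=8EC'\gamma.
\]
Thus, $\max\{v(\theta^i),\Phi(\alpha)\}$ falls by at most $8EC'\gamma$ at each replacement. With~\eqref{eq:upstar} and $\eta\le1/2$, we obtain
\[
v(\theta^0)-\Phi(\alpha)\le(2m\eta^{-2}E+8mEC')\gamma\le BC'\gamma.
\]
Taking the supremum over $\theta^0$ proves~\eqref{eq:ind}.
\end{proof}

Together with a two-point testing argument, this determines the budget.

\begin{theorem}\label{thm:main}
Let $0<\eta\le\alpha<\beta\le1-\eta$ and $\Delta=\beta-\Phi(\alpha)$. If $\Delta\le0$, then $N(\alpha,\beta,\delta)=\infty$. If $\Delta>0$, then
\[
\frac{16\eta^4}{\Delta^2}\ln\frac1{4\delta}\le N(\alpha,\beta,\delta)\le m\,\nu\Big(\frac{\Delta}{3C},\delta\Big).
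\]
In the latter case the budget is thus of order $\Delta^{-2}\ln(1/\delta)$, up to factors that depend only on $n$, $m$ and $\eta$.
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{eq:sep} and~\eqref{eq:key}.

For the lower bound, take two sequences of models with a common limit, the first with values tending to $\Phi(\alpha)$ and the second to at most $\alpha$. Tilts with parameters tending to $1$ give the second sequence values at most $\alpha$, without changing its limit. Tilts with parameters $\lambda_k\ge1$ give the first sequence values at least $\beta$, where $\lambda_k\to\lambda$. Here $\lambda=1$ if $\Delta\le0$, and otherwise
\[
\lambda=\odds(\beta)/\odds(\Phi(\alpha))\le1+\Delta/\eta^2.
\]

Let $A(x,y)=\sum_t\sqrt{x(t)y(t)}$ be the Hellinger affinity. If $y$ is $x$ reweighted by factors $f\in[1,\lambda_k]$, then
\[
A(x,y)^{-2}=1+\frac{\mathrm{Var}_x(\sqrt f)}{(x\sqrt f)^2}\le1+\frac{(\lambda_k-1)^2}{16}.
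\]
Since $A$ is uniformly continuous, corresponding rows of the two tilted sequences have $A^2\ge e^{-(\lambda-1)^2/16}-o(1)$.

By induction on the samples, the affinity of two transcripts of $N$ adaptive samples is at least the $N$th power of the least row affinity. If both error probabilities are at most $\delta$, then the Cauchy--Schwarz inequality bounds it by $2\sqrt\delta$. In the limit, $e^{-N(\lambda-1)^2/16}\le4\delta$. This is impossible when $\lambda=1$, and gives the stated bound otherwise.
\end{proof}

\begin{remark}
The lower bound holds for every error below $1/4$. By Markov's inequality, when $\Delta\le0$ even the expected number of samples is unbounded over the models in Definition~\ref{def:budget}.
\end{remark}

Neither $\Phi$ nor an indifference region has to be supplied to the checker. Algorithm~\ref{alg} is the usual loop of sampling, building a confidence set and solving it~\cite{ashok,kueffner}. Its tests are decidable in the first-order theory of the reals, and we count only samples. The new point is the bound in Theorem~\ref{thm:online}.

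\begin{algorithm}[t]
\caption{SMC of $s_0\models\lp^{\max}_{>p}(\ap_1\luntil\ap_2)$}\label{alg}
\begin{algorithmic}[1]
\Require Topology, threshold $p$, error $\delta$.
\For{$j=1,2,\dots$}
\State Draw $\nu(2^{-j},\delta/(2j^2))$ samples per row; form $\hat\theta$.
\State Let $\mathcal B_j=\{\theta'\in\Theta\mid d(\theta',\hat\theta)\le2^{-j}\}$.
\State If $v>p$ throughout $\mathcal B_j$, return true.
\State If $v\le p$ throughout $\mathcal B_j$, return false.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
If $v(\theta)\ne p$, then Algorithm~\ref{alg} stops almost surely and errs with probability at most $\delta$. Let $p,\alpha\in[\eta,1-\eta]$ and $\Delta>0$. Suppose that either $v(\theta)\ge\Phi(p)+\Delta$, or $v(\theta)\le\alpha$ and $p\ge\Phi(\alpha)+\Delta$. Then, with probability at least $1-\delta$, it answers correctly within
\[
O\Big(\frac{mC^2}{\Delta^2}\Big(n+\ln\frac m\delta+\ln\ln\frac{4C}{\Delta}\Big)\Big)
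\]
samples.
\end{theorem}

\begin{proof}
The event $\theta\notin\mathcal B_j$ has probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$, which bounds the error. By the Borel--Cantelli lemma, $\theta\in\mathcal B_j$ for all large $j$. The diameter of $\mathcal B_j$ is at most $2^{1-j}$, so continuity of $v$ at $\theta$ gives termination. Under either further condition, if $\theta\in\mathcal B_j$ and $C2^{1-j}<\Delta$, then~\eqref{eq:key} shows that all of $\mathcal B_j$ gives the same answer. Summing~\eqref{eq:nu} up to the first such $j$ gives the bound.
\end{proof}

\begin{remark}
These ranges cannot be enlarged. Suppose that a checker errs with probability at most $\delta$ whenever $v\ne p$, and returns true within $N$ samples, with probability at least $1-\delta$, whenever $v\ge\beta$. Stopping it after $N$ samples shows $N\ge N(\alpha,\beta,\delta)$ for all $\alpha<p$. Letting $\alpha\to p$ in Theorem~\ref{thm:main} and using Lemma~\ref{lem:lip} forces $\beta>\Phi(p)$. Likewise, a bound for refuting on all models with $v\le\alpha$ forces $p>\Phi(\alpha)$.
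\end{remark}

\subsection{Tame Topologies}\label{sub:tame}

Call a topology \emph{tame} if $\Phi(\alpha)=\alpha$ on $(0,1)$. By Theorem~\ref{thm:main}, this means that all of its budgets are finite. We show that they are then polynomial.

Given a model $\theta$ and an optimal policy $\pi$, a state is \emph{active} if its successors under $\pi$ do not all have the same value. The topology has an \emph{active cycle} if, for some such $\theta$ and $\pi$, an active state lies on a cycle of the chain of $\pi$ that is reachable from $s_0$ in that chain.

\begin{theorem}\label{thm:tame}
The following are equivalent:
\begin{itemize}
\item[(a)] the topology is tame;
\item[(b)] $\Phi(\alpha)=\alpha$ for some $\alpha\in(0,1)$;
\item[(c)] there is no active cycle;
\item[(d)] $|v(\theta)-v(\theta')|\le n\,d(\theta,\theta')$ for all models $\theta,\theta'$.
\end{itemize}
When they hold, $C$ can be replaced by $n$ in Theorems~\ref{thm:key}--\ref{thm:online}, so
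\[
N(\alpha,\beta,\delta)=O\Big(\frac{mn^2(n+\ln(m/\delta))}{(\beta-\alpha)^2}\Big).
\]
\end{theorem}

\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate, and (d) gives~\eqref{eq:key} with $C=n$.

\emph{(c)$\Rightarrow$(d).} Run a policy $\pi$ that is optimal for $\theta$ in the model $\theta'$. The function $V_\theta$ does not change at inactive states. At an active state, its expected change is at least $-d(\theta,\theta')$, and each active state is visited at most once. The run ends almost surely in $S_1$ or among the states from which $\pi$ cannot reach $S_1$, where $V_\theta=0$. Hence $v(\theta')\ge v(\theta)-n\,d(\theta,\theta')$. Now exchange $\theta$ and $\theta'$.

\emph{(b)$\Rightarrow$(c).} Suppose that $\theta$ and $\pi$ give an active cycle. Fix any $\alpha\in(0,1)$ and write $V=V_\theta$. We show $\Phi(\alpha)>\alpha$.

The largest value $w$ on the cycle is taken at an active state $u$. Indeed, if $V$ is not constant on the cycle, take a maximizer followed by a state of smaller value. So $0<w<1$, and $u$ has a successor $u^+$ under $\pi$ with $V(u^+)>w$. Let $I$ be the closed interval from the least value on the cycle to $w$. Let $D$ be the set of states with a path to $u$, using any actions, on which all values lie in $I$. It contains the cycle. Set $Z=w$ on $D$ and $Z=V$ elsewhere. A tilt preserves $\pi$ and $D$, so we may assume $Z(s_0)=\alpha$.

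Define $\theta^*$ as follows, checking Lemma~\ref{lem:low} with $W=V$ and $s=s_r$.
\begin{itemize}
\item If $r$ has no successor in $D$, keep $\theta_r$. Then $\theta_rZ=\theta_rV\le V(s)\le Z(s)$. If (i) fails, these are equalities and (iii) holds.
\item If $r$ has a successor in $D$ and $s\notin D$, then $V(s)\notin I$. Reweight each successor $t\in D$ by the positive factor $(V(t)-V(s))/(w-V(s))$. The expected change of $Z$ is now a positive multiple of $\theta_rV-V(s)\le0$. Some successor has $Z\ne Z(s)$, so (i) holds.
\item If $r$ has a successor in $D$ and $s\in D$, take the point mass at a successor in $D$ with the least $V$. If (i) and (ii) fail, then every successor has $Z\ge w$ and $V\ge V(s)$. By (F5), every successor has $V=V(s)\le w$, and (iii) follows.
\end{itemize}
Hence $\lo(\theta^*)\le\alpha$.

Next, mix each row of the third kind with weight $\xi>0$ of the uniform distribution on its successors in $D$, including also $u^+$ for the row $(u,\pi(u))$. Follow $\pi$ outside $D$ and at $u$. Elsewhere in $D$, play a row with a successor in $D$ that is closer to $u$ within $D$. Then $Z$ has zero drift outside $D$. Each visit to $D$ ends almost surely with the step $u\to u^+$, which raises $Z$ by $c=V(u^+)-w>0$. The run reaches $D$ with a probability $q>0$ that does not depend on $\xi$. So the mean of $Z$ tends to at least $\alpha+qc$.

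As $Z$ is bounded, $D$ is visited finitely often. The run therefore ends in a bottom component of the original chain of $\pi$, where $Z$ is the indicator of $S_1$. The value is thus at least $\alpha+qc$ for every $\xi$, and (F4) gives $\up(\theta^*)\ge\alpha+qc$.
\end{proof}

Without choices, only the two extreme frontiers occur.

\begin{theorem}\label{thm:mc}
If every state has at most one action, then the topology is tame or $\Phi\equiv1$.
\end{theorem}

\begin{proof}
Suppose that a model has an active cycle, and let $K$ be its strongly connected component. Then $K$ has exits to states $t^+,t^-\notin K$ with $V(t^+)>V(t^-)$, since otherwise $V$ would be constant on $K$ and its successors.

There is a path from $t^+$ to $S_1$ on which $V$ never decreases. Otherwise, the states of largest value that are reachable by such paths would form a closed set avoiding $S_1$, although their value is positive. Symmetrically, a path on which $V$ never increases leads from $t^-$ to the set $S_0'$ of states with no path to $S_1$. Take both paths simple. They are disjoint, and neither meets $K$ or a shortest path from $s_0$ to $K$, since $K$ cannot be re-entered.

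Let $\theta^*$ follow these three paths deterministically outside $K$. In $K$, let it be uniform on the successors in $K$, and let it be arbitrary elsewhere. Giving the exit to $t^+$ any small probability makes the chain reach $S_1$ almost surely. Doing so instead for $t^-$ makes it reach $S_0'$ almost surely. Applying (F4) to each of these targets gives $\up(\theta^*)=1$ and $\lo(\theta^*)=0$.
\end{proof}

\begin{remark}
Truncating the horizon, as in~\cite{wang}, gives no budget even on some tame topologies. Let $s_0$ have successors $s_0$ and $z$, and let $z$ lead to $S_0$ or $S_1$. Only $z$ needs to be sampled. However, the empirical finite-horizon lower bounds for the formula and for its negation both stay at $0$ until the step $s_0\to z$ is observed, which can take arbitrarily long.
\end{remark}

\section{Case Studies}\label{sec:cases}

We give three families of MDPs. In the first two, $S_1=\{\goal\}$ and $S_0=\{\fail\}$. A state that \emph{chooses} among several states has one deterministic action for each. Every other non-absorbing state has a single action.

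\subsection{Intermediate Frontiers}

Let $s_0$ choose among $z_1,\dots,z_k$. The successors of $z_1$ are $\goal$ and $\fail$. For $i<k$, a state $y_i$ has successors $\{y_i,z_i,\fail\}$, and $z_{i+1}$ has successors $\{\goal,y_i\}$.

\begin{theorem}
This topology has $\Phi(\alpha)=1-(1-\alpha)^k$ on $(0,1)$.
\end{theorem}

\begin{proof}
Let $q_i$ be the probability of $z_i\to\goal$. Since $0\le V_\theta(y_i)\le V_\theta(z_i)$,
\[
\max_iq_i\le v(\theta)\le1-\textstyle\prod_i(1-q_i).
\]
Both bounds are continuous on $\cl$, so $\Phi(\alpha)\le1-(1-\alpha)^k$. Now let every $q_i$ equal $\alpha$, and let the self-loop probabilities tend to $1$. If the exits to $\fail$ dominate, $v$ tends to $\alpha$. If the exits to $z_i$ dominate, $v$ tends to $1-(1-\alpha)^k$.
\end{proof}

For $k=2$ there are six states. At $p=1/2$, proving the formula on all models with $v\ge\beta$ has a finite budget exactly when $\beta>3/4$. Refuting it on all models with $v\le\alpha$ has one exactly when $\alpha<1-1/\sqrt2$. So proving needs a margin above $0.25$, while a margin of $0.21$ suffices for refuting. This contrasts with finite horizons, for which~\cite{wang} reports that proving is the easier task.

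\subsection{Hardness of Recognizing Tame Topologies}

Take a propositional formula in conjunctive normal form, with variables $x_1,\dots,x_k$, at least one clause, and no empty clause. A state $u_i$ chooses between two literal states $x_i$ and $\neg x_i$. Each of them has successors $\{u_{i+1},\fail\}$, where $u_{k+1}=\goal$. Each clause is a state whose successors are its literals. A state $y$ has successors $\{y,u_1,\fail\}$. Finally, $s_0$ chooses among $y$ and the clauses. The only cycle through non-absorbing states is the self-loop at $y$.

\begin{theorem}
Deciding tameness is coNP-complete. Moreover, it is NP-hard to distinguish the topologies with $\Phi\equiv1$ from the tame ones.
\end{theorem}

\begin{proof}
The values of the clauses and of $u_1$ are continuous on $\cl$, since that part of the graph is acyclic.

Suppose that the formula is satisfiable. Let $\theta^*$ send each true literal to $\fail$, each false literal onward, each clause to a true literal, and $y$ to itself. The clauses then have value $0$, and $u_1$ has value $1$. Either exit of $y$ can be made to dominate, so $\lo(\theta^*)=0$ and $\up(\theta^*)=1$.

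Suppose that it is unsatisfiable, and take any model. For each $i$, declare false a literal that attains $V(u_i)$, and declare the other one true. As $V(u_i)\ge V(u_1)$, a clause with only false literals has value at least $V(u_1)\ge V(y)$. So $v$ is the largest clause value. This extends continuously to $\cl$, and the topology is tame.

For membership in coNP, we guess the order of the values, in the spirit of~\cite{leroux}. A certificate of an active cycle is a policy $\pi$ and a function $W:S\to\{0,1/n,\dots,1\}$, equal to $0$ on $S_0$ and $1$ on $S_1$, with the following properties. Call a row \emph{level} if all its successors have $W=W(s_r)$.
\begin{itemize}
\item Every row that is not level has a successor with smaller $W$. If $\pi$ uses it, it also has one with larger $W$.
\item Every state with $W>0$ can reach $S_1$ under $\pi$.
\item A cycle of $\pi$ that is reachable from $s_0$ under $\pi$ uses a row that is not level.
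\end{itemize}
An active cycle gives a certificate, by an order-preserving relabeling of the values that fixes $0$ and $1$. Conversely, a certificate lets us choose a model with $\theta_rW\le W(s_r)$ for all rows, with equality on those of $\pi$. Then $W=V_\theta$ and $\pi$ is optimal by (F2) and (F3), so the cycle is active.
\end{proof}

\subsection{A Conjunction of Two Until Formulas}

By Theorem~\ref{thm:tame}, the budgets for one until formula are polynomial as soon as they are all finite. This fails for the fixed PCTL formula
\[
\lp^{\max}_{<p}(\ap_1\luntil\ap_2)\ \land\ \lp^{\max}_{<p}(\ap_3\luntil\ap_4).
\]
Let $v_0$ and $v_1$ be its two maximal probabilities. The formula holds if and only if $v_*=\max\{v_0,v_1\}<p$. Define $N_*$ as in Definition~\ref{def:budget}, with $v_*$ in place of $v$.

For $j=1,\dots,k$ and $i=1,2$, take a coin state $\mathsf c_j^i$ with successors $\mathsf h_j^i$ (heads, with probability $x_j^i$) and $\mathsf t_j$ (tails). All other actions are deterministic:
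\begin{itemize}
\item $s_0$ chooses among $\mathsf f_0,\dots,\mathsf f_{k-1}$, and $\mathsf f_j$ chooses between $\mathsf c_{j+1}^1$ and $\mathsf c_{j+1}^2$;
\item $\mathsf h_j^1$ leads to $\mathsf c_j^2$, and $\mathsf h_0^2,\dots,\mathsf h_k^2$ are absorbing;
\item $\mathsf t_j$ chooses between $\mathsf b_j$ and, if $j<k$, $\mathsf f_j$;
\item $\mathsf b_1$ leads to $\mathsf h_0^2$, and $\mathsf b_j$ leads to $\mathsf c_{j-1}^1$ for $j\ge2$.
\end{itemize}
There are $7k+2$ states. For the until formula $\sigma\in\{0,1\}$, the goal states are the $\mathsf h_j^2$ with $j\equiv\sigma\pmod2$. Its failing states are $\mathsf h_j^1,\mathsf h_j^2,\mathsf f_j$ for $j\not\equiv\sigma$, and $\mathsf b_j$ for $j\equiv\sigma$. Every other state satisfies only its left proposition.

\begin{theorem}
On this topology, $N_*(\alpha,\beta,\delta)$ is finite for all $0<\alpha<\beta<1$. For all $1/2\le\alpha<\beta<1$,
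\[
N_*(\alpha,\beta,\delta)\ge2^{2^{k-1}-1}.
\]
\end{theorem}

\begin{proof}
Put $y_j=\min_ix_j^i$ and $P_j=x_j^1x_j^2$, with $y_0=P_0=1$. For formula $\sigma$, a policy that never chooses a failing state moves to some $\mathsf f_j$ with $j\equiv\sigma$, and then repeats the following round. It tosses a coin of level $j+1$ and fails on heads. On tails, it succeeds with probability $P_j$ and otherwise returns to $\mathsf f_j$. Hence $v_*=\max_{0\le j<k}w_j$, where
\[
w_j=\frac{(1-y_{j+1})P_j}{y_{j+1}+(1-y_{j+1})P_j}.
\]

If $v_*\le\alpha$, then $\odds(y_{j+1})\ge P_j/\odds(\alpha)$, and so
\[
y_{j+1}\ge(1-\alpha)P_j\ge(1-\alpha)y_j^2.
\]
Thus, every $y_j$ is at least $\mu=(1-\alpha)^{2^k}$. The partial derivatives of $w_j$ in $y_{j+1}$ and $P_j$ are at most $1/y_{j+1}$ in absolute value. Moving the model by a distance $h\le\mu/2$ therefore raises $v_*$ by at most $6h/\mu$. The two sets of models are at distance at least $\mu(\beta-\alpha)/6$, and the argument for~\eqref{eq:sep} gives a finite budget.

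For the lower bound, take $x_j^1=x_j^2=y_j$ with $\odds(y_{j+1})=y_j^2$. Then $v_*=1/2$, $y_1=1/2$ and $y_{j+1}\le y_j^2$, so $y_k\le2^{-2^{k-1}}$. Decreasing $x_k^1$ sufficiently gives a model with $w_{k-1}\ge\beta$, at distance at most $y_k$. Under a coupling, $N$ samples from the two models agree except with probability at most $Ny_k$. Hence $Ny_k\ge1-2\delta\ge1/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined when knowledge of the topology gives a sample bound for an unbounded until formula on an MDP. Up to the frontier $\Phi$, termination with probability $1$ cannot be improved to any bound that is uniform over the models. Beyond it, the optimal budget is inverse quadratic in the distance to the frontier, for every topology. We also characterized the topologies with finite budgets at all margins, showed that these budgets are polynomial, and showed that a single conjunction can make them doubly exponential. For topologies that are not tame, our constant $C$ is exponential in a polynomial of the size of the MDP. We do not know whether it can be made polynomial.

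\end{document}
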